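# The Gaussian Width Governs the Oracle Complexity of Projection-free Decentralized Online Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies online maximization of monotone DR-submodular functions by $N$ agents that communicate over a time-varying network and access the constraint set through linear optimization. We give a method that uses one stochastic gradient and one exchange per round. With $Q$ linear optimizations per agent over $T$ rounds, its expected $(1-1/e)$-regret for smooth rewards is
$$\mathcal O\big(\sqrt{w\tau T}+T\sqrt{w/(NQ)}+wT/Q\big).$$
Here $\tau$ is a mixing time and $w$ is the normalized Gaussian width of the constraint set. The dimension does not appear, and the agents share the oracle work with a linear speedup. Without smoothness, the middle term becomes $T(w/(NQ))^{1/3}$. A second method attains these bounds up to logarithmic factors with time and memory linear in the dimension. Finally, we prove that both middle terms are optimal up to a factor of order $\log^{1/4}(NQ)$, over a polynomial range of widths.

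**Keywords:** Frank-Wolfe Algorithm, Gaussian Width, Oracle Complexity, Submodular Maximization.

## 1. Introduction

Continuous DR-submodular functions model diminishing returns in recommendation, summarization and budget allocation. In these tasks the data often arrive sequentially at the nodes of a network, and the number of variables can far exceed the number of rounds. Projections are then expensive, which motivates methods that only solve linear problems over the constraint set.

Zhu et al. (2021) introduced this problem on time-varying networks. Their main theorem bounds the $(1-1/e)$-regret by the regret of an online linear oracle plus $\mathcal O(T/K^{1/3})$, where $K$ is the number of inner steps per round. Regret $\mathcal O(\sqrt T)$ therefore costs each agent $T^{5/2}$ gradients, exchanges and oracle steps. Later methods reduced the cost on fixed networks, but their regret with $\mathcal O(T)$ linear optimizations is $T^{2/3}$ at best. In all of them, each agent bears the full oracle cost.

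| Method | Network | Smoothness | Regret | Oracle calls per agent |
|---|---|---|---|---|
| Zhu et al. (2021) | varying | yes | $\sqrt T$ | $T^{5/2}$ |
| Zhang et al. (2023) | fixed | yes | $T^{4/5}$ | $T$ |
| Liao et al. (2023) | fixed | no | $T^{3/4}$ | $T$ |
| Lu et al. (2025) | fixed | no | $\sqrt T$ | $T^2$ |
| Wan et al. (2026) | fixed | yes | $T^{2/3}$ | $T$ |
| Theorem 1 | varying | yes | $\sqrt{wT}$ | $T/N$ |
| Theorem 1 | varying | no | $w^{1/3}T^{2/3}$ | $T/N$ |

*Table 1: Orders of growth for large $T$. Mixing factors are omitted, as are dimension factors in earlier bounds.*

We determine how the regret trades off against the oracle budget in high dimension. The relevant quantity is the Gaussian width $w$, which is at most $\sqrt{2\ln n}$ for a polytope with $n$ vertices. Our contributions are the following.

- We obtain regret $\mathcal O(\sqrt{w\tau T})$ for smooth rewards with one gradient and one exchange per round. For large $T$, the whole network needs only $\mathcal O(T)$ linear optimizations. The bound is informative even when the dimension is superpolynomial in $T$.
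- Without smoothness, the same method lowers the exponent of $T$ from $3/4$ to $2/3$.
- We give a Frank-Wolfe variant with random step sizes that stores a constant number of vectors.
- We prove a lower bound that matches the joint dependence on the budget, the number of agents, the width and the smoothness, up to a logarithmic factor.

Section 2 discusses earlier work, and Section 3 collects background. Section 4 presents the problem, the algorithms and the assumptions. The theorems are stated in Section 5 and proved in Section 6. Section 7 concludes.

## 2. Related Work

Chen et al. (2018) developed the stochastic Meta-Frank-Wolfe method that Zhu et al. (2021) decentralized. In the centralized case, Pedramfar et al. (2024) obtained regret $\mathcal O(T^{2/3})$ with constant work per round, and $\mathcal O(\sqrt T)$ with $\sqrt T$ gradients and oracle steps per round. Zhang et al. (2022) introduced the boosted gradient, a continuous form of the non-oblivious search of Filmus and Ward (2014). It underlies the decentralized methods of Liao et al. (2023), Lu et al. (2025) and Wan et al. (2026). Square-root regret is available with projections (Zhang et al., 2023) and, up to logarithms, with a separation oracle (Lu et al., 2026).

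The closest result is the $\mathcal O(T^{2/3})$ bound of Wan et al. (2026). It builds on Hazan and Minasyan (2020), who estimate the mean of a perturbed leader from a fresh batch of oracle answers. For convex losses, Aggarwal (2026), Weibel et al. (2026) and Sinha (2026) showed that a constant number of calls per round forces regret $\Omega(T^{3/4})$ in the worst case over sets and dimensions. Our bounds are consistent with theirs because they depend on the width.

Several of our tools are known. Perturbed and lazy leaders are due to Kalai and Vempala (2005). We use the smoothing analysis of Abernethy et al. (2014) and a maximal coupling as in Sherman and Koren (2021). Our tracking recursion has the form of the momentum estimator of Cutkosky and Orabona (2019), with a likelihood-ratio correction similar to that of Zhang et al. (2020). Those papers track gradients, whereas we track the mean oracle answer. We also use distributed dual averaging (Duchi et al., 2012) and a coordinate-wise version of a constraint reduction of Cutkosky (2020). The lower bound uses the sparsity obstruction for Frank-Wolfe methods (Jaggi, 2013).

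The new ingredients are this tracking of the oracle, the use of independent samples for querying and for playing, and a displacement of the query point that cancels a first-order error caused by boosting.

## 3. Preliminaries

### 3.1 Notations

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\preceq$ and $\vee$ act coordinate-wise. A bar denotes the average over agents, as in $\bar{\mathbf x}=\frac1N\sum_i\mathbf x_i$. The vector $\boldsymbol\xi$ is standard Gaussian in $\mathbb R^d$, with density $\varphi$.

### 3.2 Mathematical Background

Let $\mathcal X=\prod_{k=1}^d[0,H_k]$. A continuously differentiable $f:\mathcal X\to\mathbb R_+$ is monotone if $\nabla f\succeq\mathbf 0$. It is DR-submodular if $\mathbf x\preceq\mathbf y$ implies $\nabla f(\mathbf x)\succeq\nabla f(\mathbf y)$. It is $L$-smooth if $\nabla f$ is $L$-Lipschitz.

For monotone DR-submodular $f$, points $\mathbf u,\mathbf z\in\mathcal X$ and $s\in[0,1]$,
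$$f(\mathbf u)\le f(\mathbf u\vee s\mathbf z)\le f(s\mathbf z)+\langle\nabla f(s\mathbf z),\mathbf u\rangle .$$
Multiply by $e^{s-1}$, integrate, and use $\int_0^1\frac{d}{ds}[e^{s-1}f(s\mathbf z)]\,ds\le f(\mathbf z)$. This gives the inequality of Zhang et al. (2022):
$$(1-1/e)f(\mathbf u)\le f(\mathbf z)+\langle\mathbf g_f(\mathbf z),\mathbf u-\mathbf z\rangle,\qquad \mathbf g_f(\mathbf z):=\int_0^1e^{s-1}\nabla f(s\mathbf z)\,ds. \tag{1}$$

Let $\mathcal K$ lie in the ball of radius $R$ about the origin. We say that $\mathcal K$ has width at most $w$ if
$$\mathbb E\max_{\mathbf x\in\mathcal K}\langle\boldsymbol\xi,\mathbf x\rangle\le wR .$$
One can always take $w=\sqrt d$. For a polytope with $n$ vertices, the Gaussian maximal inequality allows $w=\sqrt{2\ln n}$. This gives $\sqrt{2r\ln(d+1)}$ for a matroid polytope of rank $r$. The experiments of Zhu et al. (2021) have $r=1$.

## 4. Problem Formulation, Algorithms Design, and Assumptions

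### 4.1 Problem Formulation

The agents share a constraint set $\mathcal K\subseteq\mathcal X$ and know one point $\mathbf x^0\in\mathcal K$. They access $\mathcal K$ through an oracle
$$\mathbf v(\mathbf y)\in\arg\max_{\mathbf x\in\mathcal K}\langle\mathbf y,\mathbf x\rangle .$$
In round $t$, agent $i$ plays $\mathbf x_i(t)\in\mathcal K$. It then queries one stochastic gradient of its reward $F_{t,i}$ at a point of $\mathcal X$, and exchanges one message with its neighbors using weights $A(t)=[a_{ij}(t)]$.

The rewards and weights are fixed in advance, so the adversary is oblivious, as in Wan et al. (2026). Put $F_t=\frac1N\sum_iF_{t,i}$ and let $\mathbf x^*$ maximize $\sum_tF_t$ over $\mathcal K$. The expected $(1-1/e)$-regret of agent $j$ is
$$\overline{\mathcal R}_T(j):=(1-1/e)\sum_{t=1}^TF_t(\mathbf x^*)-\mathbb E\sum_{t=1}^TF_t(\mathbf x_j(t)).$$

### 4.2 Algorithms Design

Define the mean perturbed leader
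$$\mathbf p(\boldsymbol\theta):=\mathbb E\,\mathbf v(\boldsymbol\theta+\boldsymbol\xi)\in\mathcal K .$$
We would like to play $\mathbf p$ at the scaled cumulative gradient. Estimating it afresh is too costly, so we estimate its increments with the following subroutine, which makes one oracle call.

**DRAW**$(\boldsymbol\theta,\boldsymbol\delta,\rho)$. Sample $s$ uniformly from $[0,1]$ and an independent $\boldsymbol\xi$. Return
$$\gamma=\rho+(1-\rho+\rho s)\langle\boldsymbol\xi,\boldsymbol\delta\rangle,\qquad \mathbf v=\mathbf v(\boldsymbol\theta+s\boldsymbol\delta+\boldsymbol\xi).$$

Both algorithms use one learning procedure. Its parameters are a step size $\eta$, a sampling probability $q$, a number $\kappa\ge1$, and $m=\lfloor q/\eta\rfloor$. All random draws are independent.

**Procedure L** (agent $i$)

Set $\mathbf d_i(1)=\boldsymbol\theta_i(1)=\mathbf 0$, and let $\mathbf y_i(1)$ be the average of $m$ independent copies of $\mathbf v(\boldsymbol\xi)$. In round $t$:

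1. Clip $\mathbf y_i(t)$ coordinate-wise to the box $\mathcal X$, obtaining $\mathbf z_i$.
2. With probability $1/2$, draw $s$ uniformly from $[0,1]$ and set $\mathbf g_i=\hat{\mathbf c}_i=2e^{s-1}\hat\nabla F_{t,i}(s\mathbf z_i)$. Otherwise set $\mathbf g_i=\mathbf 0$ and $\hat{\mathbf c}_i=-2\hat\nabla F_{t,i}(\mathbf z_i)$.
3. Obtain $\mathbf c_i$ from $\hat{\mathbf c}_i$ by zeroing each coordinate $k$ with $\hat c_{i,k}(y_{i,k}(t)-z_{i,k})>0$.
4. Let $\boldsymbol\delta_i$ have length $2\eta$ and the direction of $\mathbf d_i(t)-\boldsymbol\theta_i(t)$. If this difference vanishes, let $\boldsymbol\delta_i=\mathbf 0$.
5. With probability $q$, call DRAW$(\boldsymbol\theta_i(t),\boldsymbol\delta_i,\eta)$ and set $\mathbf h_i=\gamma\mathbf v/q$. Otherwise set $\mathbf h_i=\mathbf 0$.
6. Exchange $\mathbf d_i(t)$ and $\mathbf y_i(t)$, and update
$$\begin{aligned}
\mathbf d_i(t+1)&=\textstyle\sum_ja_{ij}(t)\mathbf d_j(t)+\eta\mathbf g_i,\\
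\boldsymbol\theta_i(t+1)&=\boldsymbol\theta_i(t)+\boldsymbol\delta_i,\\
\mathbf y_i(t+1)&=(1-\eta)\textstyle\sum_ja_{ij}(t)\mathbf y_j(t)+\mathbf h_i+(\eta/\kappa)\mathbf c_i .
\end{aligned}$$

The vector $\boldsymbol\theta_i$ follows $\mathbf d_i$ at bounded speed, even when the noise is large or a link suddenly appears. The terms $\mathbf h_i$ make $\bar{\mathbf y}(t)$ track
$$\bar{\mathbf p}(t):=\frac1N\sum_i\mathbf p(\boldsymbol\theta_i(t))\in\mathcal K,$$
and the terms $\mathbf c_i$ displace the query point.

Procedure L never looks at the played points. The two algorithms produce these points from separate samples. Each adds one vector to the message of step 6.

**Algorithm 1** Decentralized Lazy-Leader Learning (agent $i$)

The block length $\tau$ is given in (2). Set $\mathbf b_i=\mathbf x^0$. Draw standard Gaussian vectors $\boldsymbol\zeta_{i,1},\dots,\boldsymbol\zeta_{i,m}$ and store their oracle answers. In round $t$:

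1. If $t\equiv1\pmod\tau$, set $\mathbf x_i\leftarrow\mathbf b_i$ and then $\mathbf b_i\leftarrow\frac1m\sum_k\mathbf v(\boldsymbol\zeta_{i,k})$.
2. Play $\mathbf x_i$, run round $t$ of Procedure L, and set $\mathbf b_i\leftarrow\sum_ja_{ij}(t)\mathbf b_j$.
3. Keep each $\boldsymbol\zeta=\boldsymbol\zeta_{i,k}$ with probability $\min\{1,\varphi(\boldsymbol\zeta-\boldsymbol\theta_i(t+1))/\varphi(\boldsymbol\zeta-\boldsymbol\theta_i(t))\}$. Otherwise reflect it in the perpendicular bisector of $\boldsymbol\theta_i(t)$ and $\boldsymbol\theta_i(t+1)$, and call the oracle at the new point.

**Algorithm 2** Decentralized Random-Step Frank-Wolfe Learning (agent $i$)

There is one more parameter, $\rho\le q/2$. Set $\mathbf x_i(1)=\mathbf x^0$. In round $t$:

1. Play $\mathbf x_i(t)$, run round $t$ of Procedure L, and form $\tilde{\mathbf x}_i=\sum_ja_{ij}(t)\mathbf x_j(t)$.
2. With probability $1-q$, set $\mathbf x_i(t+1)=\tilde{\mathbf x}_i$. Otherwise call DRAW$(\boldsymbol\theta_i(t),\boldsymbol\delta_i,\rho)$, clip $\gamma$ to $[0,2\rho]$ to get $\hat\gamma$, and set
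$$\mathbf x_i(t+1)=\tilde{\mathbf x}_i+(\hat\gamma/q)(\mathbf v-\tilde{\mathbf x}_i).$$

In both algorithms, every played point is a convex combination of $\mathbf x^0$ and oracle answers, so it is feasible.

### 4.3 Assumptions

**Assumption 1** *Each $A(t)$ is doubly stochastic and supported on the edges of the graph of round $t$, including self-loops. Its entries on these edges are at least $\mu\in(0,1)$.*

**Assumption 2** *The set $\mathcal K$ is convex and compact, has radius at most $R$, and has width at most $w$, where $w\ge1$.*

**Assumption 3** *Each $F_{t,i}:\mathcal X\to\mathbb R_+$ is monotone, DR-submodular and $L$-smooth, with $\|\nabla F_{t,i}\|\le G$. We allow $L=\infty$, which imposes no smoothness.*

**Assumption 4** *The union of any $B$ consecutive graphs is strongly connected.*

**Assumption 5** *Given the query point $\mathbf x$, the estimate $\hat\nabla F_{t,i}(\mathbf x)$ uses fresh randomness, is unbiased, and has variance at most $\sigma^2$.*

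These follow the five assumptions of Zhu et al. (2021). The width condition is no restriction, since $w=\sqrt d$ is always valid. Our gradient queries may lie anywhere in the box $\mathcal X$.

Define
$$\nu=\Big(1-\frac{\mu}{4N^2}\Big)^{-2},\quad \beta=\Big(1-\frac{\mu}{4N^2}\Big)^{1/B},\quad \tau=\Big\lceil\frac{3+2\ln(N\nu)}{1-\beta}\Big\rceil\ge3. \tag{2}$$
Under Assumptions 1 and 4, Corollary 1 of Nedić et al. (2008) shows that every product $\Phi=A(t+n-1)\cdots A(t)$ satisfies
$$|\Phi_{ij}-1/N|\le\nu\beta^n. \tag{3}$$

Put $M=\sqrt{G^2+\sigma^2}$. The algorithms are run on the normalized set $\mathcal K/R$ and the rewards $F_{t,i}(R\,\cdot)/(MR)$.

## 5. Main Results

Fix $T\ge2$ and a budget $Q\in[1,T]$ per agent. Set
$$q=\frac{Q}{4T},\qquad \kappa=\max\Big\{1,\min\Big\{\frac{LR}{M},\Big(\frac{NQ}{w}\Big)^{1/3}\Big\}\Big\},\qquad \eta_*=\min\Big\{\frac15\sqrt{\frac{w}{\tau T}},\ \frac12\sqrt{\frac{wNq}{\kappa T}},\ \frac q4\Big\}. \tag{4}$$
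If the step size $\eta$ chosen below is less than $1/T$, the stated bounds are trivial, and the agents simply play $\mathbf x^0$.

**Theorem 1** *Under Assumptions 1–5, run Algorithm 1 with $\eta=\eta_*$. Each agent uses one stochastic gradient and one exchange per round, and at most $Q$ oracle calls in expectation over the whole run. For every agent $j$,*
$$\overline{\mathcal R}_T(j)\le MR\left(21\sqrt{w\tau T}+23\,T\sqrt{\frac{\kappa w}{NQ}}+\frac{32\,wT}{Q}\right). \tag{5}$$

For fixed $L<\infty$ and $Q=T$, the regret is $\mathcal O(\sqrt{w\tau T})$. Thus the $T^{3/2}$ inner steps of Zhu et al. (2021) are replaced by one. The same rate holds once $Q$ is of order $\kappa T/(N\tau)+\sqrt{wT/\tau}$. For $L=\infty$ and $NQ\ge w$, the middle term equals $23\,T(w/(NQ))^{1/3}$.

The stochastic online setting of Zhu et al. (2021) is the case $F_{t,i}=F_i$. Hence (5) also improves the exponent in their second theorem from $2/3$ to $1/2$.

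Algorithm 1 stores $\mathcal O(m)$ vectors. The next result removes this cost.

**Theorem 2** *Under Assumptions 1–5, let $\Lambda=\sqrt{2\ln T}$ and replace $w$ by $\Lambda w$ in (4) and (5). Then Algorithm 2 with $\eta=\eta_*/\Lambda$ and $\rho=2\eta_*$ satisfies the conclusions of Theorem 1. After initialization, each agent uses $\mathcal O(d)$ memory, at most two oracle calls per round, and $\mathcal O(d)$ arithmetic per round and neighbor.*

For the lower bound, fix $R=G=2$, $\sigma=0$, $\mathbf x^0=\mathbf 0$, $L\in[1,\infty]$ and $w$. Call a randomized algorithm *valid* if it accesses $\mathcal K$ only through the oracle and almost surely plays feasible points on every instance with these parameters. It may communicate without limit and see each reward in full after playing.

**Theorem 3** *Let $P=NQ$ and $\Gamma=\sqrt{2\ln(50P)}$, and take $\kappa$ from (4). Suppose that $\Gamma\le w\le(P/\kappa)^{1/3}$ and $T\ge45P^{2/3}$. For every valid algorithm whose agents together make at most $P$ calls in expectation, there is an instance with*
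$$\overline{\mathcal R}_T(1)\ge\frac{T}{18000}\sqrt{\frac{\kappa w}{\Gamma NQ}} .$$

The middle term of (5) dominates when $wN/\kappa\le Q\le\kappa T/(N\tau)$. In that range, under the conditions of Theorem 3, Algorithm 1 is minimax optimal up to a factor $\mathcal O(\log^{1/4}P)$. The admissible widths reach order $P^{1/3}$ for fixed $L$, and $P^{1/4}$ for $L=\infty$.

We do not claim that the first term of (5) is optimal in $w$ or $\tau$. For very large widths, the width-independent bounds of Liao et al. (2023) and Lu et al. (2025) can be smaller.

## 6. Performance Analysis

In Sections 6.1 and 6.2 we use the normalization $R=M=1$, so $L$ stands for $LR/M$. Then $\mathbb E\|\hat\nabla F_{t,i}\|^2\le1$, and $\mathcal K\subseteq\mathbb R^d_+$ has diameter at most $\sqrt2$. For $\mathbf u,\mathbf x\in\mathcal K$ we have $F_t(\mathbf u)-F_t(\mathbf x)\le F_t(\mathbf u)-F_t(\mathbf 0)\le1$.

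Let $\varepsilon=0$ if $\kappa\ge L$, and $\varepsilon=2/\kappa$ otherwise. Since $2r\le\kappa r^2/2+2/\kappa$, each $f\in\{F_{t,i},F_t\}$ satisfies
$$|f(\mathbf x)-f(\mathbf z)-\langle\nabla f(\mathbf z),\mathbf x-\mathbf z\rangle|\le\min\Big\{\frac\kappa2\|\mathbf x-\mathbf z\|^2+\varepsilon,\ 2\|\mathbf x-\mathbf z\|\Big\}. \tag{6}$$
If $\kappa<L$, then $\kappa^3\ge NQ/w$. So in both cases $\varepsilon\le2\sqrt{\kappa w/(NQ)}$. Substituting (4) now gives
$$\frac{2w}{\eta_*}+55\eta_*\tau T+\frac{11\kappa\eta_*T}{Nq}+2\varepsilon T\le21\sqrt{w\tau T}+23T\sqrt{\frac{\kappa w}{NQ}}+\frac{32wT}{Q}. \tag{7}$$
If $\eta T<1$, then in either theorem the left side exceeds $T$, which bounds the regret. We may therefore assume
$$\eta T\ge1,\qquad \eta\le\tfrac12,\qquad \frac{q}{2\eta}\le m\le\frac q\eta\le qT .$$

### 6.1 The Learning Procedure

We first show that the ideal sequence $\bar{\mathbf p}(t)$ has small regret. Write $\mathbb E_t$ for expectation given the history of Procedure L before round $t$. This history determines $\mathbf z_i$, $\boldsymbol\delta_i$ and $\boldsymbol\theta_i(t+1)$. With $f=F_{t,i}$, step 2 gives
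$$\mathbb E_t\mathbf g_i=\mathbf g_f(\mathbf z_i),\quad \mathbb E_t\hat{\mathbf c}_i=\mathbf g_f(\mathbf z_i)-\nabla f(\mathbf z_i),\quad \mathbb E_t\|\mathbf g_i\|^2\le1,\quad \mathbb E_t\|\mathbf c_i\|^2\le4. \tag{8}$$

**Lemma 4** *The map $\mathbf p$ is $1$-Lipschitz, and on every sample path*
$$\sum_{t=1}^T\langle\bar{\mathbf g}(t),\mathbf x^*-\mathbf p(\bar{\mathbf d}(t))\rangle\le\frac w\eta+\frac\eta2\sum_{t=1}^T\|\bar{\mathbf g}(t)\|^2. \tag{9}$$
*For $\rho\in(0,1]$, the output of* DRAW$(\boldsymbol\theta,\boldsymbol\delta,\rho)$ *satisfies*
$$\mathbb E[\gamma\mathbf v]=\mathbf p(\boldsymbol\theta+\boldsymbol\delta)-(1-\rho)\mathbf p(\boldsymbol\theta),\qquad \mathbb E\gamma^2\le\rho^2+\|\boldsymbol\delta\|^2. \tag{10}$$

**Proof** Differentiate $\mathbf p(\boldsymbol\theta)=\int\mathbf v(\mathbf y)\varphi(\mathbf y-\boldsymbol\theta)\,d\mathbf y$ in direction $\boldsymbol\delta$. The result is $\mathbb E[\langle\boldsymbol\xi,\boldsymbol\delta\rangle\mathbf v(\boldsymbol\theta+\boldsymbol\xi)]$, whose norm is at most $\|\boldsymbol\delta\|$. This proves the Lipschitz bound. It also shows that
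$$\mathbb E[\gamma\mathbf v\mid s]=\frac{d}{ds}\big[(1-\rho+\rho s)\,\mathbf p(\boldsymbol\theta+s\boldsymbol\delta)\big].$$
Integrating over $s$ gives the identity in (10). Given $s$, the variable $\gamma-\rho$ is centered Gaussian with variance at most $\|\boldsymbol\delta\|^2$, which gives the moment bound.

The support function of $\mathcal K$ is Lipschitz and has gradient $\mathbf v$ almost everywhere. Hence $\Psi(\boldsymbol\theta)=\mathbb E\max_{\mathbf x\in\mathcal K}\langle\boldsymbol\theta+\boldsymbol\xi,\mathbf x\rangle$ has gradient $\mathbf p$ and is $1$-smooth. Double stochasticity gives $\bar{\mathbf d}(t+1)=\bar{\mathbf d}(t)+\eta\bar{\mathbf g}(t)$, so
$$\langle\bar{\mathbf d}(T+1),\mathbf x^*\rangle\le\Psi(\bar{\mathbf d}(T+1))\le\Psi(\mathbf 0)+\sum_t\Big[\eta\langle\bar{\mathbf g}(t),\mathbf p(\bar{\mathbf d}(t))\rangle+\frac{\eta^2}2\|\bar{\mathbf g}(t)\|^2\Big].$$
Since $\Psi(\mathbf 0)\le w$, (9) follows. ■

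The next two lemmas control the disagreement between agents.

**Lemma 5** *Let $\mathbf r_i(t+1)=\lambda\sum_ja_{ij}(t)\mathbf r_j(t)+\mathbf u_i(t)$ with $\lambda\in[0,1]$. Suppose that $\mathbb E\|\mathbf u_i(t)\|\le U$ for all $i,t$, and that all $\mathbf r_i(1)$ lie within distance $U_0$ of one point. Then, for every $i$,*
$$\sum_{t=1}^T\mathbb E\|\mathbf r_i(t)-\bar{\mathbf r}(t)\|\le\tau(U_0+TU).$$

**Proof** By (3), a product $\Phi$ of $n\ge0$ consecutive weight matrices has $\sum_j|\Phi_{ij}-1/N|\le\chi_n:=\min\{2,N\nu\beta^n\}$. Unrolling the recursion gives
$$\mathbb E\|\mathbf r_i(t)-\bar{\mathbf r}(t)\|\le\chi_{t-1}U_0+U\sum_{n\ge0}\chi_n .$$
For $n_0=\lceil\ln(N\nu)/(1-\beta)\rceil$ we have $N\nu\beta^{n_0}\le1$. Therefore $\sum_n\chi_n\le2n_0+1/(1-\beta)\le\tau$. Summing over $t$ finishes the proof. ■

**Lemma 6** *Let $\ell_i(t)=\|\boldsymbol\theta_i(t)-\bar{\mathbf d}(t)\|$. For every $i$,*
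$$\sum_{t=1}^T\mathbb E\,\ell_i(t)\le6\eta\tau T,\qquad \sum_{t=1}^T\mathbb E\|\mathbf y_i(t)-\bar{\mathbf y}(t)\|\le6\eta\tau T .$$

**Proof** Put $\Delta(t)=\|\mathbf d_i(t)-\bar{\mathbf d}(t)\|$. Lemma 5 gives $\sum_t\mathbb E\Delta(t)\le\eta\tau T$. By step 4,
$$\langle\boldsymbol\delta_i,\boldsymbol\theta_i(t)-\bar{\mathbf d}(t)\rangle\le-2\eta\|\boldsymbol\theta_i(t)-\mathbf d_i(t)\|+2\eta\Delta(t)\le-2\eta\ell_i(t)+4\eta\Delta(t).$$
In one round, $\boldsymbol\theta_i-\bar{\mathbf d}$ changes by $\boldsymbol\delta_i-\eta\bar{\mathbf g}$. Expanding the square and using $\mathbb E_t\|\bar{\mathbf g}\|^2\le1$, we get
$$\mathbb E_t\,\ell_i(t+1)^2\le\ell_i(t)^2-2\eta\ell_i(t)+8\eta\Delta(t)+9\eta^2 .$$
Since $\ell_i(1)=0$, summation yields $\sum_t\mathbb E\ell_i(t)\le(4\tau+4.5)\eta T\le6\eta\tau T$.

By (10), $\mathbb E\|\mathbf h_i\|\le\sqrt5\,\eta$. By (8), $\mathbb E\|(\eta/\kappa)\mathbf c_i\|\le2\eta$. The second claim follows from Lemma 5 with $U=5\eta$ and $U_0=1\le\eta T$. ■

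Let $\mathbf e(t)=\bar{\mathbf y}(t)-\bar{\mathbf p}(t)$. The gradients depend on this error, so terms linear in $\mathbf e(t)$ need not have mean zero. The displacement lets us bound the linear and quadratic terms together.

**Lemma 7** *We have*
$$\sum_{t=1}^T\mathbb E\big[\kappa\|\mathbf e(t)\|^2-\langle\bar{\mathbf c}(t),\mathbf e(t)\rangle\big]\le4\eta T+\frac{7\kappa\eta T}{Nq}.$$

**Proof** By (10), $\mathbb E_t\bar{\mathbf h}=\bar{\mathbf p}(t+1)-(1-\eta)\bar{\mathbf p}(t)$. With $\mathbf n=\bar{\mathbf h}-\mathbb E_t\bar{\mathbf h}$, it follows that
$$\mathbf e(t+1)=(1-\eta)\mathbf e(t)+(\eta/\kappa)\bar{\mathbf c}(t)+\mathbf n .$$
Given the history, the $\mathbf h_i$ are independent of each other and of $\bar{\mathbf c}(t)$, and $\mathbb E_t\|\mathbf h_i\|^2\le5\eta^2/q$. Thus $\mathbb E_t\|\mathbf n\|^2\le5\eta^2/(Nq)$, and the cross terms containing $\mathbf n$ have mean zero. Using $(1-\eta)^2\le1-2\eta(1-\eta)$, we obtain
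$$\mathbb E\|\mathbf e(t+1)\|^2\le\mathbb E\|\mathbf e(t)\|^2-\frac{2\eta(1-\eta)}{\kappa}\,\mathbb E\big[\kappa\|\mathbf e(t)\|^2-\langle\bar{\mathbf c}(t),\mathbf e(t)\rangle\big]+\frac{4\eta^2}{\kappa^2}+\frac{5\eta^2}{Nq}.$$
The vector $\bar{\mathbf y}(1)$ averages $Nm$ independent answers with mean $\bar{\mathbf p}(1)$. Hence
$$\mathbb E\|\mathbf e(1)\|^2\le\frac1{Nm}\le\frac{2\eta}{Nq}\le\frac{2\eta^2T}{Nq}.$$
Sum over $t$ and use $2(1-\eta)\ge1$ and $\kappa\ge1$. ■

**Lemma 8** *The ideal sequence satisfies*
$$\sum_{t=1}^T\mathbb E\big[(1-1/e)F_t(\mathbf x^*)-F_t(\bar{\mathbf p}(t))\big]\le\frac w\eta+44\eta\tau T+\frac{7\kappa\eta T}{Nq}+\varepsilon T .$$

**Proof** Fix $t$ and $i$, write $f=F_{t,i}$, and omit $t$. Inequality (1) at $\mathbf z_i$ rearranges to
$$(1-1/e)f(\mathbf x^*)-f(\bar{\mathbf p})\le\langle\mathbf g_f(\mathbf z_i),\mathbf x^*-\bar{\mathbf p}\rangle+\langle\mathbf g_f(\mathbf z_i)-\nabla f(\mathbf z_i),\bar{\mathbf p}-\mathbf z_i\rangle+r_i, \tag{11}$$
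where $r_i=f(\mathbf z_i)-f(\bar{\mathbf p})-\langle\nabla f(\mathbf z_i),\mathbf z_i-\bar{\mathbf p}\rangle$.

Let $D_i=\|\mathbf y_i-\bar{\mathbf y}\|$. Clipping does not increase the distance to $\bar{\mathbf p}\in\mathcal X$, so $\|\mathbf z_i-\bar{\mathbf p}\|\le\|\mathbf e\|+D_i$. We claim that
$$r_i\le\kappa\|\mathbf e\|^2+4D_i+\varepsilon. \tag{12}$$
If $\kappa D_i\le4$, this follows from the first bound in (6). Otherwise it follows from the second, because $2\|\mathbf e\|\le\kappa\|\mathbf e\|^2+1/\kappa\le\kappa\|\mathbf e\|^2+D_i$.

Next, every coordinate satisfies $\hat c_{i,k}(\bar p_k-z_{i,k})\le c_{i,k}(\bar p_k-y_{i,k})$. If the coordinate was zeroed, then $z_{i,k}$ is an endpoint of $[0,H_k]$ and $\hat c_{i,k}$ points outward, so the left side is nonpositive. If it was kept, the right side exceeds the left by $\hat c_{i,k}(z_{i,k}-y_{i,k})\ge0$. Summing over coordinates,
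$$\langle\hat{\mathbf c}_i,\bar{\mathbf p}-\mathbf z_i\rangle\le-\langle\mathbf c_i,\mathbf e\rangle+\|\mathbf c_i\|D_i. \tag{13}$$

Insert (8), (12) and (13) into (11), and average over $i$. Since $\|\bar{\mathbf p}-\mathbf p(\bar{\mathbf d})\|\le\frac1N\sum_i\ell_i$, the term of round $t$ is at most
$$\mathbb E\langle\bar{\mathbf g},\mathbf x^*-\mathbf p(\bar{\mathbf d})\rangle+\mathbb E\big[\kappa\|\mathbf e\|^2-\langle\bar{\mathbf c},\mathbf e\rangle\big]+\frac1N\sum_i\mathbb E[\ell_i+6D_i]+\varepsilon .$$
By Lemmas 4, 6 and 7, the sum over $t$ is at most
$$\frac w\eta+4.5\eta T+42\eta\tau T+\frac{7\kappa\eta T}{Nq}+\varepsilon T .$$
The claim follows from $\tau\ge3$. ■

### 6.2 The Played Points

Let $\mathcal F$ be generated by the entire run of Procedure L. The random draws used to form the played points are independent of $\mathcal F$. For a random $\mathbf x\in\mathcal K$, write $\operatorname{Var}(\mathbf x\mid\mathcal F)=\mathbb E[\|\mathbf x-\mathbb E[\mathbf x\mid\mathcal F]\|^2\mid\mathcal F]$. Applying (6) at the conditional mean, and then the Lipschitz property, gives
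$$F_t(\bar{\mathbf p}(t))-\mathbb E[F_t(\mathbf x)\mid\mathcal F]\le\big\|\mathbb E[\mathbf x\mid\mathcal F]-\bar{\mathbf p}(t)\big\|+\frac\kappa2\operatorname{Var}(\mathbf x\mid\mathcal F)+\varepsilon. \tag{14}$$

**Proof of Theorem 1.** Condition on $\mathcal F$. We claim that at the start of round $t$ the vectors $\boldsymbol\zeta_{i,k}$ are independent, with densities $\varphi(\cdot-\boldsymbol\theta_i(t))$. This holds for $t=1$.

Let $\varphi_0,\varphi_1$ be the densities for rounds $t$ and $t+1$. In step 3, the kept mass has density $\min\{\varphi_0,\varphi_1\}$. The reflection maps the remaining mass $(\varphi_0-\varphi_1)_+$ to $(\varphi_1-\varphi_0)_+$. These add up to $\varphi_1$. The vectors are updated independently, so the claim follows by induction.

The probability of a reflection is the total variation distance between the two Gaussians, which is at most $\|\boldsymbol\delta_i\|/\sqrt{2\pi}\le\eta$. Counting the two initializations, the reflections and the calls to DRAW, an agent makes at most $2m+m\eta T+qT\le4qT=Q$ calls in expectation.

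For $t>\tau$, let $t_0$ be the first round of the preceding block, so $t-t_0<2\tau$. Then
$$\mathbf x_j(t)=\sum_i\Phi_{ji}\,\frac1m\sum_k\mathbf v(\boldsymbol\zeta_{i,k}(t_0)),$$
where $\Phi$ is a product of $\tau$ consecutive weight matrices. By (3), $|\Phi_{ji}-1/N|\le1/N$. Hence
$$\operatorname{Var}(\mathbf x_j(t)\mid\mathcal F)\le\frac1m\sum_i\Phi_{ji}^2\le\frac2{Nm}\le\frac{4\eta}{Nq}.$$
The conditional mean of $\mathbf x_j(t)$ differs from $\bar{\mathbf p}(t)$ by
$$\sum_i\Phi_{ji}\big[\mathbf p(\boldsymbol\theta_i(t_0))-\mathbf p(\boldsymbol\theta_i(t))\big]+\sum_i\Big(\Phi_{ji}-\frac1N\Big)\big[\mathbf p(\boldsymbol\theta_i(t))-\mathbf p(\bar{\mathbf d}(t))\big].$$
This vector has norm at most $4\eta\tau+\frac1N\sum_i\ell_i(t)$.

The first $\tau$ rounds lose at most $\tau\le\eta\tau T$ against the ideal sequence. Combining (14) with Lemmas 6 and 8 therefore gives
$$\overline{\mathcal R}_T(j)\le\frac w\eta+55\eta\tau T+\frac{9\kappa\eta T}{Nq}+2\varepsilon T .$$
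Apply (7) and undo the normalization. ■

**Proof of Theorem 2.** An agent makes at most $m+2qT\le Q$ calls in expectation. The other resource bounds are immediate from the algorithm. Also $\hat\gamma/q\in[0,1]$, since $\rho=2\eta_*\le q/2$.

Condition on $\mathcal F$. Given $s$, the variable $\gamma-\rho$ is centered Gaussian with standard deviation at most $2\eta=\rho/\Lambda$. The clipping is symmetric about $\rho$, and $\Lambda\ge1$. With $Z$ standard normal, we get
$$\mathbb E\hat\gamma=\rho,\qquad \mathbb E\hat\gamma^2\le2\rho^2,\qquad \mathbb E|\hat\gamma-\gamma|\le2\eta\,\mathbb E(|Z|-\Lambda)_+\le2\eta e^{-\Lambda^2/2}\le\frac\rho T .$$
By (10) and double stochasticity,
$$\bar{\mathbf x}(t+1)-\bar{\mathbf p}(t+1)=(1-\rho)\big(\bar{\mathbf x}(t)-\bar{\mathbf p}(t)\big)+\mathbf r(t)+\mathbf n(t).$$
Here $\mathbf r(t)$ is the network average of $\mathbb E[(\hat\gamma-\gamma)\mathbf v\mid\mathcal F]$. It is $\mathcal F$-measurable and has norm at most $\rho/T$. The $\mathbf n(t)$ are martingale differences given $\mathcal F$. Since the agents draw independently and $\|\mathbf v-\tilde{\mathbf x}_i\|^2\le2$, their second moments are at most $4\rho^2/(Nq)$. Unrolling the recursion yields
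$$\big\|\mathbb E[\bar{\mathbf x}(t)\mid\mathcal F]-\bar{\mathbf p}(t)\big\|\le2(1-\rho)^{t-1}+\frac1T,\qquad \operatorname{Var}(\bar{\mathbf x}(t)\mid\mathcal F)\le\frac{4\rho}{Nq}.$$

Lemma 5 with $U_0=0$ and $U=2\rho$ gives $\sum_t\mathbb E\|\mathbf x_j(t)-\bar{\mathbf x}(t)\|\le2\rho\tau T$. Applying (14) to $\bar{\mathbf x}(t)$, the total loss of agent $j$ against the ideal sequence is at most
$$\frac2\rho+1+\frac{2\kappa\rho T}{Nq}+2\rho\tau T+\varepsilon T .$$
Add Lemma 8, and use $\rho=2\eta_*$, $\eta=\eta_*/\Lambda\le\eta_*$ and $1\le\eta\tau T$. This gives
$$\overline{\mathcal R}_T(j)\le\frac{2\Lambda w}{\eta_*}+49\eta_*\tau T+\frac{11\kappa\eta_*T}{Nq}+2\varepsilon T .$$
Inequality (7), with $\Lambda w$ in place of $w$, completes the proof. ■

### 6.3 The Lower Bound

The hard reward has two parts. One requires a mixture of many vertices, and the other changes in each phase and makes the old vertices obsolete.

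**Proof of Theorem 3.** *The instance.* The hypotheses give $1\le\kappa\le\min\{L,(P/w)^{1/3}\}$. Put
$$\omega=\frac w\Gamma\in[1,w],\qquad k=\Big\lceil\sqrt{500P\kappa/\omega}\Big\rceil,\qquad n=\Big\lceil\sqrt{500P\omega/\kappa}\Big\rceil,\qquad b=\frac\kappa{2k}.$$
Both radicands are at least one, so rounding at most doubles each root. Using $\kappa,\omega\le P^{1/3}$, we obtain
$$nk\ge500P,\quad k\ge\kappa^2,\quad nb\le\omega,\quad k,n\le45P^{2/3},\quad \frac1{90}\sqrt{\frac{\kappa\omega}P}\le b\le\sqrt{\frac{\kappa\omega}P}. \tag{15}$$

Let $S_r=\{\mathbf x\in\mathbb R_+^r:\sum_ix_i\le1\}$, and take
$$\mathcal X=[0,1]^{k+n^2},\qquad \mathcal K=S_k\times(bS_n)^n .$$
Denote the coordinates of the first factor by $x_i$, and those of the $l$-th later factor by $x_{l,r}$. The squared radius is $1+nb^2\le1+\sqrt{\kappa\omega^3/P}\le2$. Each factor has at most $50P$ vertices, so
$$\mathbb E\max_{\mathbf x\in\mathcal K}\langle\boldsymbol\xi,\mathbf x\rangle\le\Gamma(1+nb)\le2w=wR .$$
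The oracle returns the first maximizing vertex in a fixed order.

Use $n\le T$ phases of $\lfloor T/n\rfloor$ rounds each. They cover at least $T/2$ rounds, and the remaining rewards are zero. Draw $r_1,\dots,r_n$ independently and uniformly from $\{1,\dots,n\}$. In phase $l$, every agent has the reward
$$f_l(\mathbf x)=\sum_{i=1}^k\phi(x_i)+x_{l,r_l},\qquad \phi(y)=\frac\kappa2\Big(\frac1{k^2}-\Big(\frac1k-y\Big)_+^2\Big).$$
This function is nonnegative, monotone, DR-submodular and $\kappa$-smooth. It has $\|\nabla f_l\|^2\le\kappa^2/k+1\le2$. The point with $x_i=1/k$ for all $i$, $x_{l,r_l}=b$ for all $l$, and zeros elsewhere is feasible. It earns $2b$ in each round of every phase.

*Played points lie in the hull of the answers.* Fix a set $W$ of vertices that contains $\mathbf 0$. The set $\operatorname{conv}W$, with the same rewards and vertex order, is also an admissible instance. Couple the two runs by using the same random bits. They agree as long as all answers on $\mathcal K$ belong to $W$. Until then, validity forces the played points into $\operatorname{conv}W$ almost surely. There are finitely many sets $W$. So, almost surely, each played point is a convex combination of $\mathbf 0$ and the answers received so far.

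*The reward of the algorithm.* Call a vertex good for phase $l$ if its coordinate $(l,r_l)$ equals $b$. Let $Z_l$ count the calls, up to the end of phase $l$, that return such a vertex.

Answers obtained before phase $l$ are independent of $r_l$, and each is good with probability at most $1/n$. They contribute at most $P/n$ to $\mathbb EZ_l$. Calls made during phase $l$, summed over $l$, contribute at most $P$. Hence $\sum_l\mathbb EZ_l\le2P$.

Consider a point $\mathbf x$ played in phase $l$, and let $1-\vartheta$ be the weight it puts on good vertices. Then $x_{l,r_l}=b(1-\vartheta)$. In the first factor, the good vertices touch at most $Z_l$ coordinates, and the other vertices have total mass at most $\vartheta$. The function $\phi$ is concave and nondecreasing with $\phi(0)=0$, so it is subadditive. Therefore
$$\sum_i\phi(x_i)\le k\,\phi(\vartheta/k)+Z_l\,\phi(1/k)=b(2\vartheta-\vartheta^2)+bZ_l/k .$$
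It follows that
$$f_l(\mathbf x)\le b\,(1+\vartheta-\vartheta^2+Z_l/k)\le b\,(5/4+Z_l/k).$$

Averaged over the phases and over $r_1,\dots,r_n$, the regret per round of a phase is at least
$$b\Big(2\Big(1-\frac1e\Big)-\frac54-\frac{2P}{nk}\Big)\ge b\,(0.014-0.004)=\frac b{100}.$$
Some fixed choice of $r_1,\dots,r_n$ thus has regret at least $bT/200$. The lower bound on $b$ in (15) gives the theorem. ■

## 7. Conclusion

We have shown that the oracle cost of decentralized online submodular maximization is controlled by the Gaussian width of the constraint set and can be divided among the agents. With $P$ calls in the whole network, the regret due to the limited budget is of order $T\sqrt{w/P}$ for smooth rewards and $T(w/P)^{1/3}$ without smoothness. Both rates are optimal up to a logarithmic factor in the ranges given in Section 5. The results are theoretical, and we report no experiments. It remains open to find the best dependence on the width in the network term, and to obtain the same rates with gradient queries restricted to $\operatorname{conv}(\mathcal K\cup\{\mathbf 0\})$.

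## References

J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. In *COLT*, 2014.

V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. *arXiv:2610.00254*, 2026.

L. Chen, C. Harshaw, H. Hassani, and A. Karbasi. Projection-free online optimization with stochastic gradient: From convexity to submodularity. In *ICML*, 2018.

A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. In *ICML*, 2020.

A. Cutkosky and F. Orabona. Momentum-based variance reduction in non-convex SGD. In *NeurIPS*, 2019.

J. Duchi, A. Agarwal, and M. Wainwright. Dual averaging for distributed optimization: Convergence analysis and network scaling. *IEEE Transactions on Automatic Control*, 57(3), 2012.

Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 43(2), 2014.

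E. Hazan and E. Minasyan. Faster projection-free online learning. In *COLT*, 2020.

M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

Y. Liao, Y. Wan, C. Yao, and M. Song. Improved projection-free online continuous submodular maximization. *arXiv:2305.18442*, 2023.

Y. Lu, M. Pedramfar, and V. Aggarwal. Decentralized projection-free online upper-linearizable optimization with applications to DR-submodular optimization. *arXiv:2501.18183*, 2025.

Y. Lu, M. Pedramfar, and V. Aggarwal. Dec-BFTRL: Square-root regret for decentralized online upper-linearizable optimization under separation access with application to continuous submodular maximization. *arXiv:2608.30271*, 2026.

A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis. Distributed subgradient methods and quantization effects. In *IEEE CDC*, 2008.

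M. Pedramfar, Y. Y. Nadew, C. J. Quinn, and V. Aggarwal. Unified projection-free algorithms for adversarial DR-submodular optimization. In *ICLR*, 2024.

U. Sherman and T. Koren. Lazy OCO: Online convex optimization on a switching budget. In *COLT*, 2021.

M. Sinha. Lower bounds for linear-oracle online learning. *arXiv:2609.38375*, 2026.

Y. Wan, Y. Shen, D. Yu, B. Xue, and M. Song. Improved approximate regret for decentralized online continuous submodular maximization via reductions. *arXiv:2602.09502*, 2026.

J. Weibel, P. Gaillard, W. Koolen, and A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. *arXiv:2610.37845*, 2026.

M. Zhang, Z. Shen, A. Mokhtari, H. Hassani, and A. Karbasi. One sample stochastic Frank-Wolfe. In *AISTATS*, 2020.

Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. In *ICML*, 2022.

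Q. Zhang, Z. Deng, X. Jian, Z. Chen, H. Hu, and Y. Yang. Communication-efficient decentralized online continuous DR-submodular maximization. In *CIKM*, 2023.

J. Zhu, Q. Wu, M. Zhang, R. Zheng, and K. Li. Projection-free decentralized online learning for submodular maximization over time-varying networks. *Journal of Machine Learning Research*, 22:1–42, 2021.
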